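# Stability Thresholds of Random Sampling for Radar Scenes With Several Extended Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random sampling (RS) has been reported to outperform Gaussian measurements in sparsity-based distributed MIMO radars. We study how many samples it needs for stable estimation of extended targets. The signal has $K$ known Fourier frequencies, which form a fixed number $q$ of blocks, and the $M$ sampling instants are independent and uniform in continuous time. The block widths grow in proportion to $M$. The standard guarantee asks for $M$ of order $K\log K$. We prove that the least-squares noise gain is bounded in probability once $M/K$ exceeds an absolute constant, whatever the number, widths, and positions of the blocks. If the gaps between the blocks are much larger than $M$, the best such constant is $\pi/(4-\pi)\approx3.66$. If the blocks also have equal widths, we obtain the exact exponent of the smallest singular value and the exact stability threshold
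$$\frac KM=\frac4\pi\int_0^1\frac{r^{2/q}}{1+r^2}\,dr .$$

## I. INTRODUCTION

A distributed multiple-input multiple-output (MIMO) radar observes a scene through several transmitter-receiver pairs and processes their samples at a fusion center. Since the targets fill a small part of the position-velocity space, compressive sensing can lower the number of these samples [1], [2].

Two acquisition schemes are common. A random Gaussian matrix (RGM) mixes the signal before digitizing it. Random sampling (RS) only reads the signal at random instants. Abtahi, Azghani, and Marvasti [1] introduced a block thresholding method, BIMATSR, and gave coherence conditions for its convergence to a stable solution. In their simulations with point targets, RS was also more accurate than the RGM.

This raises the question of how far the sampling rate of RS can be reduced when each target covers many adjacent Doppler cells. The signal is then multiband. A Gaussian matrix is stable as soon as the ratio of samples to unknowns stays above one. With RS, a signal can hide in a time interval that happens to contain too few samples.

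In this paper, we quantify this effect for a known support with a fixed number $q$ of bands and continuous-time sampling. We show that an absolute oversampling factor makes RS stable for all such scenes. For widely separated bands, we show that a single dominant band is the worst case, which gives the sharp factor $\pi/(4-\pi)$. We also find a diversity law: splitting one band into $q$ equal, widely separated bands multiplies the exponent of the small-eigenvalue tail by exactly $q$.

Section II gives the signal model, and Section III reviews earlier results. Section IV contains the lemmas and theorems, which are proved in the appendices. Section V evaluates the thresholds, and Section VI concludes.

## II. RECEIVED SIGNAL MODEL

In the model of [1], each transmitter-receiver pair has its own unknown attenuation coefficients. If BIMATSR retains the correct support and converges, its limit is the least-squares estimate, which is computed separately for each pair. We therefore study one pair with a known support. We make two idealizations: the Doppler shifts lie on the Fourier grid of the observation interval, and the sampling instants are not restricted to a grid.

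Scale time so that the observation interval is $[0,M)$. For a set $\Lambda$ of $K$ integers, the signal is
$$f(t)=M^{-1/2}\sum_{k\in\Lambda}s_ke^{2\pi ikt/M},\qquad \int_0^M|f|^2=\|\mathbf s\|^2 .$$
It is read at $M$ independent uniform instants $t_m$. Thus $\mathbf y=\Theta\mathbf s+\mathbf n$, where $\Theta_{mk}=M^{-1/2}e^{2\pi ikt_m/M}$ and $\mathbf n$ is white with variance $\sigma_n^2$.

Put $G=\Theta^H\Theta$, so that $\mathbf s^HG\mathbf s=\sum_m|f(t_m)|^2$. The least-squares error per coefficient is $\sigma_n^2\Gamma$, where
$$\Gamma=K^{-1}\operatorname{tr}G^{-1}$$
is the *noise gain*. Let $N(\varepsilon)$ be the number of eigenvalues of $G$ that are at most $\varepsilon$. If $\Theta$ is replaced by a complex Gaussian matrix with entries of variance $1/M$, then $E\Gamma=M/(M-K)$.

A *block* is a set of consecutive integers. A *scene with widths* $\beta_1\ge\dots\ge\beta_q>0$ is a sequence of sets $\Lambda$, indexed by $M$, each consisting of $q$ disjoint blocks whose sizes satisfy $K_j/M\to\beta_j$. We assume that $\beta=\sum_j\beta_j<1$. The scene is *separated* if the smallest gap between its blocks, divided by $M$, tends to infinity.

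## III. EARLIER STABILITY RESULTS

For any support, $G$ is close to the identity with high probability when $M\ge CK\log K$ [5]. Landau's density condition [6] corresponds to $\beta\le1$. When both the samples and the support are random subsets of a discrete Fourier grid, the limiting spectrum is of MANOVA type [3]. It compares favorably with the Gaussian spectrum [4], in agreement with the simulations of [1].

For one block, $\Theta$ is a random Vandermonde matrix. Its spectral moments are computed in [7], [8], and its smallest singular value is bounded from above in the square case in [9]. Nordio, Chiasserini, and Viterbo [7] observed numerically that $N(\varepsilon)$ follows a power law. Divergence of the noise gain at low oversampling was observed in [10], and the expected error is studied in [11]. Exponential ill-conditioning of deterministic Fourier submatrices is analyzed in [12]. We know of no published result that bounds $\Gamma$ at constant oversampling for general multiband scenes.

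We use two theorems of Nazarov [13], in which $C_0$ and $C_1$ are absolute constants. Let $PW(S)$ be the space of $L^2(\mathbb R)$ functions with spectrum in $S$, for the Fourier kernel $e^{-2\pi i\xi t}$. Note that $\|g\|_\infty^2\le|S|\,\|g\|^2$ on this space. For sets $S,T$ of finite measure,
$$\|g\|^2\le C_0e^{C_0|S||T|}\int_{\mathbb R\setminus T}|g|^2,\qquad g\in PW(S). \tag{1}$$
If $p$ is a sum of $n$ exponentials with real frequencies, $I$ is an interval, and $A\subset I$ is measurable, then
$$\sup_I|p|\le(C_1|I|/|A|)^{n}\sup_A|p|. \tag{2}$$
By letting frequencies merge, (2) extends to $p=\sum_jp_j(t)e^{i\omega_jt}$ with polynomials $p_j$ and $n=\sum_j(1+\deg p_j)$.

Several other ideas are borrowed. Counting concentrated functions by a trace goes back to Landau [6]. Combining (2) with Taylor expansion is due to Kovrijkine [14]. Appendix B uses sample compression [15]. Appendix C uses Boole's identity [16] in the manner of Stein and Weiss [17]. Appendix F uses the classical Blaschke–Potapov products.

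## IV. THE STABILITY THRESHOLDS

Put $D(s)=1-s+s\log s$. For $0<\beta<1$, define $\alpha=\alpha(\beta)>0$ by
$$\beta=\frac4\pi\int_0^1\frac{r^{2\alpha}}{1+r^2}\,dr, \tag{3}$$
and put $\alpha(\beta)=0$ for $\beta\ge1$. This function is continuous, is strictly decreasing on $(0,1]$, and satisfies $\alpha(4/\pi-1)=1$.

### A. Signals Hidden From the Samples

Let $\Omega$ be a Poisson process of unit intensity on $\mathbb R$. In the *Poisson model*, $M$ is any positive number and the sampling instants are $\Omega\cap[0,M)$. We call $g\in PW(S)$ *$\ell$-hidden* in an interval $W$ if
$$\|g\|=1,\qquad\int_{\mathbb R\setminus W}|g|^2\le e^{-2\ell},\qquad |g|\le e^{-\ell}\ \text{on }\Omega\cap W .$$
Let $p(S,R,\ell)$ be the probability that such a function exists for $W=[-R\ell,R\ell]$.

We first show that small eigenvalues come from hidden signals (Lemma 1) and that a hidden signal forces a shortage of samples (Lemma 2). We then bound the probability of this shortage for separated bands (Lemmas 3 and 4).

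**LEMMA 1** Let $\gamma>0$, $R=3/\gamma$, $2\le\ell\le M/(2R)$, and $S\supset\Lambda/M+[-\gamma/2,\gamma/2]$. In the Poisson model,
$$EN(e^{-2\ell}/4)\le2K\,p(S,R,\ell).$$

**PROOF** See Appendix A.

**LEMMA 2** Given $q,H,R,L>0$ and $0<\eta<1$, there are $B$ and $\ell_0$ with the following property. Let $\ell\ge\ell_0$, and let $S$ be a union of at most $q$ intervals with $|S|\le H$. Divide an interval $W$ of length $2R\ell$ into $B$ equal cells. Outside an event of probability $e^{-L\ell}$, if some $g\in PW(S)$ is $\ell$-hidden in $W$, then some union $T$ of cells satisfies
$$C_0|S||T|\ge2(1-\eta)\ell,\qquad\#(\Omega\cap T)\le|S||T|+\eta\ell. \tag{4}$$

**PROOF** See Appendix B.

Let $P_y$ denote convolution with the Poisson kernel $y/(\pi(x^2+y^2))$. For a fixed $R$, let $\mathcal C(\beta)$ be the class of bounded, upper semicontinuous functions $w\ge0$ that vanish outside $[-R,R]$ and satisfy
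$$w(x)\le U(x,y):=P_yw(x)+\pi\beta y\qquad(x\in\mathbb R,\ y>0).$$
By the semigroup property and upper semicontinuity, $U(x,y)$ decreases to $w(x)$ as $y\downarrow0$. Hence the analytic function $\partial_yU+i\partial_xU$ has nonnegative real part. By Fatou's theorem, it has a finite nontangential limit $\pi\nu(x)+ic(x)$ almost everywhere. Herglotz's representation gives $\partial_yU\ge\pi P_y\nu$. We call $\nu\ge0$ the *local bandwidth* of $w$.

**LEMMA 3** Let $0<\beta<1$ and $w\in\mathcal C(\beta)$, and let $\sigma\ge0$ be measurable. If $\nu\ge\sigma$ almost everywhere on $\{w>0\}$, then
$$2\alpha(\beta)\max w\le\int_{-R}^RD(\sigma(x))\,dx .$$

**PROOF** See Appendix C.

For widths $\beta_1\ge\dots\ge\beta_q$ with sum $\beta<1$, define
$$a_-=\max\{\alpha(\beta),\,q\alpha(q\beta_1)\},\qquad a_+=\min_{1\le j\le q}j\,\alpha(\beta_1+\dots+\beta_j).$$

**LEMMA 4** Let $0<a<a_-$, $R>0$, and $S=\bigcup_j[\omega_j-\beta_j/2,\omega_j+\beta_j/2]$. Then $p(S,R,\ell)\le e^{-2a\ell}$ whenever $\ell$ and $\min_{j\ne k}|\omega_j-\omega_k|$ exceed a constant that depends only on $a$, $R$, and the widths.

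**PROOF** See Appendix D.

### B. Main Results

**THEOREM 1** Let $q\ge1$, $0<\beta<1$, and $0<a<D(\beta)/(C_0\beta)$. There are $C,c>0$, depending only on $q,\beta,a$, such that every union $\Lambda$ of at most $q$ blocks with $K\le\beta M$ satisfies
$$EN(\varepsilon)\le CM(\varepsilon^a+e^{-cM})\qquad\text{for all }\varepsilon>0. \tag{5}$$

**PROOF** See Appendix E.

The admissible exponents do not depend on $q$ or on the positions of the blocks, and they exist at every rate above the Landau rate.

**THEOREM 2** Consider a scene with widths $\beta_1\ge\dots\ge\beta_q$.

1. If the scene is separated, then for every $0<a<a_-$ there are $C,c>0$ such that (5) holds for all large $M$.
2. For every $a>a_+$, with or without separation, $P\{N(\varepsilon)\ge M\varepsilon^a\}\to1$ as $M\to\infty$ and $\varepsilon\to0$ subject to $\varepsilon\ge M^{-1/a}$.

**PROOF** See Appendices E and F.

**COROLLARY 1** The following hold as $M\to\infty$.

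1. There is an absolute constant $\beta_*>0$ such that $\Gamma$ is bounded in probability for every scene with $\beta<\beta_*$.
2. For every separated scene with $\beta<4/\pi-1$, the gain $\Gamma$ is bounded in probability. This constant cannot be increased for any $q$.
3. For a separated scene with equal widths, $\lambda_{\min}(G)=M^{-1/(q\alpha(\beta))+o(1)}$ in probability. Moreover, $\Gamma$ is bounded in probability if $\beta<\beta^{(q)}$ and tends to infinity in probability if $\beta>\beta^{(q)}$, where
$$\beta^{(q)}=\frac4\pi\int_0^1\frac{r^{2/q}}{1+r^2}\,dr. \tag{6}$$

**PROOF** Suppose that (5) holds with $a>1$. Then $P\{\lambda_{\min}\le1/M\}\le EN(1/M)\to0$. Outside this event, $\Gamma=K^{-1}\int_0^MN(1/x)\,dx$. The right side has bounded expectation, by (5) and $N\le K$. Conversely, if $a_+<a<1$, Theorem 2 gives $\lambda_{\min}\le M^{-1/a}$ with probability tending to one, so that $\Gamma\ge M^{1/a-1}$.

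Part 1 follows because $D(\beta)/\beta\to\infty$ as $\beta\to0$. Part 2 follows from $a_-\ge\alpha(\beta)$ and $a_+\le\alpha(\beta_1)$, since $\beta_1$ can be arbitrarily close to $\beta$. For equal widths, $a_+\le q\alpha(\beta)=a_-$, and $q\alpha(\beta^{(q)})=1$. The lower bound on $\lambda_{\min}$ follows from (5) and Markov's inequality. ∎

## V. NUMERICAL RESULTS

Table I evaluates (6). No simulation is involved.

**TABLE I.** Stability thresholds for $q$ equal, separated targets

| $q$ | 1 | 2 | 3 | 5 | 8 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\beta^{(q)}$ | 0.273 | 0.441 | 0.548 | 0.673 | 0.770 | 1 |
| Critical $M/K$ | 3.66 | 2.27 | 1.83 | 1.48 | 1.30 | 1 |

The Gaussian threshold is $M/K=1$ for every scene. For example, with two equal separated targets and $M=2K$, the expected Gaussian noise gain is $2$, whereas the gain of RS diverges. With three such targets and the same ratio, RS is stable.

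The divergence is not specific to least squares. For independent standard Gaussian coefficients and Gaussian noise, the minimum mean squared error is
$$\sum_k\frac{\sigma_n^2}{\lambda_k(G)+\sigma_n^2}\ge\frac{N(\sigma_n^2)}2 .$$
By Theorem 2, when $a_+<1$, no estimator has an error per coefficient of order $\sigma_n^2$ uniformly in $M$.

For $q=1$, the exponent $\alpha(\beta)$ is the limiting slope of the power law observed in [7]. It equals one at $\beta\approx0.273$, while the finite-size experiments there suggested about $0.35$.

## VI. CONCLUSION

For a known support with a fixed number of blocks, continuous-time RS has a noise gain that is bounded in probability at an absolute oversampling factor. For separated blocks, the best factor is $\pi/(4-\pi)$, and equal widths give the exact threshold (6).

We have not determined the best factor for nearby blocks, the exact exponent for unequal widths, or the behavior at the threshold. Supports with a growing number of blocks and sampling restricted to a Nyquist grid are also not covered.

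## APPENDIX A: PROOF OF LEMMA 1

Put $k=\lceil2\ell\rceil$ and
$$\varphi(t)=\left(\frac{\sin(\pi\gamma t/k)}{\pi\gamma t/k}\right)^k. \tag{7}$$
Its spectrum lies in $[-\gamma/2,\gamma/2]$ and $\varphi(0)=1$, so $\|\varphi\|^2\ge1/\gamma$. For $|t|\ge R\ell$, we have $|\varphi(t)|\le(R\ell/(e|t|))^k$. Therefore
$$e^{2\ell}\int_{|t|\ge R\ell}\varphi^2\le Re^{-2\ell}\le\|\varphi\|^2/4 .$$

Extend the samples and $f$ periodically. Call $x\in[0,M)$ bad if some function in $PW(S)$ is $\ell$-hidden in $W_x=[x-R\ell,x+R\ell]$. The bad set has expected measure $Mp(S,R,\ell)$. For every other $x$, the function $g_x=f\varphi(\cdot-x)\in PW(S)$ satisfies
$$\|g_x\|^2\le e^{2\ell}\Big(\sum_{t\in\Omega\cap W_x}|g_x(t)|^2+\int_{\mathbb R\setminus W_x}|g_x|^2\Big).$$

Suppose that $f$ comes from a unit eigenvector with eigenvalue at most $e^{-2\ell}/4$. Integrating this inequality shows that the points which are not bad contribute at most half of $\int_0^M\|g_x\|^2dx=\|\varphi\|^2$. On the other hand, the sum of $\|g_x\|^2$ over orthonormal eigenvectors is at most $(K/M)\|\varphi\|^2$ for every $x$. Hence $N(e^{-2\ell}/4)$ is at most $2K/M$ times the measure of the bad set. ∎

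## APPENDIX B: PROOF OF LEMMA 2

Choose the constants in the following order.

- Take $n_0$ such that $\#(\Omega\cap W)\le n_0\ell$ outside an event of probability $e^{-(L+1)\ell}$.
- Put $J=\lceil4n_0/\eta\rceil$ and $\kappa=\eta/(4J)$.
- Take $\epsilon\in(0,1)$ with $3^{n_0}\epsilon^{\eta/2}\le e^{-L-1}$.
- Take $\zeta\in(0,1)$ with $2RH\zeta/(1-\zeta)\le\eta/4$.

*Step 1: A function is rarely much smaller than its maximum on a cell.* We claim that the following holds for large $B$ and $\ell$. If $h\in PW(S)$, $\|h\|\le1$, and a cell $I$ has $\sup_I|h|\ge e^{-2\ell}$, then
$$\big|\{t\in I:|h(t)|\le e^{-\kappa\ell}\textstyle\sup_I|h|\}\big|\le\epsilon|I|. \tag{8}$$

Write $h=\sum_{j\le q}e^{2\pi i\omega_jt}h_j$ with $h_j\in PW([-H/2,H/2])$ and $\|h_j\|\le1$. Let $d=\lceil\kappa\ell/(2q\log(C_1/\epsilon))\rceil$. Since $|h_j^{(d)}|\le\sqrt H(\pi H)^d$, the Taylor polynomial of degree $d-1$ at the center of $I$ approximates $h_j$ on $I$ within $\sqrt H(e\pi HR\ell/(Bd))^d$. Fix $B$ so large that the total error is at most $e^{-3\ell}$ for large $\ell$. If (8) failed, then (2) would give
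$$\sup_I|h|\le e^{-3\ell}+Ce^{\kappa\ell/2}\big(e^{-\kappa\ell}\sup_I|h|+e^{-3\ell}\big),$$
which is false for large $\ell$.

*Step 2: Choice of $T$.* Let $g$ be hidden, and assume that $\#(\Omega\cap W)\le n_0\ell$. For $0\le j\le J$, put $s_j=1-2\kappa j$. Let $T_j$ be the union of the cells on which $\sup|g|>e^{-s_j\ell}$. These sets decrease, so $T_j\setminus T_{j+1}$ contains at most $\eta\ell/4$ samples for some $j<J$. Put $T=T_j$, $T'=T_{j+1}$, and $s=s_j\ge1-\eta/2$. Then
$$\int_{\mathbb R\setminus T}|g|^2\le(2R\ell+1)e^{-2s\ell}. \tag{9}$$
By (1), the first inequality in (4) holds for large $\ell$.

The compression of $1_T$ to $PW(S)$ has trace $|S||T|$. Let $V_T$ be the span of its eigenfunctions with eigenvalues above $1-\zeta$. Then $\dim V_T\le|S||T|+\eta\ell/4$. By (9), the projection $h$ of $g$ onto $V_T$ satisfies $\|g-h\|_\infty\le C\sqrt\ell\,e^{-s\ell}$. Hence $|h|\le\ell e^{-s\ell}$ on $\Omega\cap W$, and
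$$\|h\|\le1,\qquad\sup_I|h|\ge\tfrac12e^{-(s-2\kappa)\ell}\quad\text{for every cell }I\subset T'. \tag{10}$$

*Step 3: Compression.* Suppose that the second inequality in (4) fails. Then $X=\Omega\cap T'$ has more than $\dim V_T+\eta\ell/2$ points. Consider the evaluation functionals on $V_T$ at these points. Choose $X_0\subset X$ whose functionals form a basis of their span with maximal absolute determinant. By Cramer's rule,
$$\max_X|h'|\le\dim V_T\cdot\max_{X_0}|h'|\qquad(h'\in V_T).$$

Using only $T,T',j$, and $X_0$, select $h'\in V_T$ that satisfies (10) and has $|h'|\le\ell e^{-s\ell}$ on $X_0$. Such a function exists, since $h$ is one. By the last display and (8), all the points of $X\setminus X_0$ lie in a set of measure at most $\epsilon|W|$ determined by $T,T',j,X_0$. There are more than $\eta\ell/2$ of these points.

Condition on the number $n\le n_0\ell$ of samples in $W$, which are then independent and uniform. There are at most $4^BJ$ choices of $(T,T',j)$, and at most $3^n$ choices of the index sets of $X_0$ and $X\setminus X_0$. For each choice, conditioning on the points of $X_0$ bounds the probability by $\epsilon^{\eta\ell/2}$. The total exceptional probability is at most $(4^BJ+1)e^{-(L+1)\ell}\le e^{-L\ell}$ for large $\ell$. ∎

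## APPENDIX C: PROOF OF LEMMA 3

Replace $\sigma$ by $\min(\sigma,1)$ on $[-R,R]$ and by $1$ elsewhere. This does not increase $\mathcal I=\int D(\sigma)$. Put $\alpha=\alpha(\beta)$. We construct a continuous $v$ and a measurable $m$ with
$$0\le v\le\mathcal I/(2\alpha),\qquad\partial_yP_yv=-\pi P_ym,\qquad\beta-\sigma\le m\le\beta, \tag{11}$$
and then show that $w\le v$.

*Step 1: A barrier for one set.* Let $0<\lambda<1$ and $\theta=\pi\lambda/2$. In the upper half-plane, write $z=\sin\psi$ with $|\operatorname{Re}\psi|<\pi/2$ and $\operatorname{Im}\psi>0$. Define
$$F(z)=\log\frac{\tan\psi-\tan\theta}{\tan\psi+\tan\theta}-2i\theta .$$
The fraction lies in the upper half-plane, so $-\pi\lambda<\operatorname{Im}F<\pi(1-\lambda)$. On the real line, $\operatorname{Im}F=\pi(1-\lambda)$ for $|z|<\sin\theta$, and $\operatorname{Re}F=0$ for $|z|>1$. At infinity, $F=O(|z|^{-2})$. Integration by parts with the primitive $\sin\psi-\sin\theta$ gives
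$$\int_{\mathbb R}|\operatorname{Re}F|=2\int_0^{\pi/2}\log\left|\frac{\sin(\psi+\theta)}{\sin(\psi-\theta)}\right|\cos\psi\,d\psi=\int_0^{\pi/2}\frac{2\sin2\theta\,d\psi}{\sin\psi+\sin\theta}=4\sin\theta\log\cot\frac\theta2 .$$

Let $A$ be a finite union of bounded intervals $(a_k,b_k)$ with disjoint closures. Put
$$Q(z)=\prod_k\frac{z-b_k}{z-a_k},\qquad\phi=\frac{1+Q}{1-Q}.$$
The argument of $Q(z)$ is the angle under which $A$ is seen from $z$. Hence the real rational function $\phi$ preserves the upper half-plane. Also, $\phi(z)=2z/|A|+O(1)$ at infinity, and $|\phi|<1$ on $A$. Thus
$$\phi(z)=\frac{2z}{|A|}+\text{const}+\sum_k\frac{r_k}{x_k-z},\qquad r_k>0,\quad x_k\in\mathbb R .$$
For such a function, Boole's identity [16] states that $\int\Psi(\phi(x))\,dx=\frac{|A|}2\int\Psi$ for every integrable $\Psi$.

The function $F_A(z)=F(\phi(z)\sin\theta)$ has at worst logarithmic singularities on $\mathbb R$ and is $O(|z|^{-2})$. Therefore $V=\operatorname{Re}\int_\infty^zF_A$ is harmonic, continuous up to $\mathbb R$, and zero at infinity. By Boole's identity, its total variation on $\mathbb R$ is $2|A|\log\cot(\theta/2)$. Its oscillation is at most half of this. Moreover, $\partial_yV=-\operatorname{Im}F_A$. On $\mathbb R$, put $v_A=V-\inf V$ and $m_A=\operatorname{Im}F_A/\pi$. Then
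$$0\le v_A\le|A|\log\cot\frac{\pi\lambda}4,\qquad\partial_yP_yv_A=-\pi P_ym_A,\qquad1_A-\lambda\le m_A\le1-\lambda .$$
For empty $A$, take both functions to be zero.

*Step 2: Superposition.* Suppose first that $\sigma$ is a step function. For $0<s<1$, apply Step 1 with $A=\{\sigma<s\}$ and $\lambda=\lambda_s=\frac4\pi\arctan s^{1/(2\alpha)}$. Integrate $v_A$ and $m_A$ over $s$. By (3), $\int_0^1\lambda_s\,ds=1-\beta$. Also,
$$\log\cot\frac{\pi\lambda_s}4=\frac{\log(1/s)}{2\alpha},\qquad\int_\sigma^1\log\frac1s\,ds=D(\sigma).$$
These identities give (11).

For general $\sigma$, use its averages over dyadic partitions of $[-R,R]$. By convexity, they do not increase $\mathcal I$. The resulting functions $v$ are uniformly bounded and satisfy $|v-P_yv|\le\pi y$, so they are equicontinuous. Along a subsequence, $v$ converges locally uniformly and $m$ converges weak-\*. The limits satisfy (11).

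*Step 3: Comparison.* Suppose that $h=w-v$ is positive somewhere. It then attains a positive maximum at some $x_0$. Put $d(y)=h(x_0)-P_yh(x_0)$, so that $d(0+)=0$. Since $h\le0$ on $Z=\{w=0\}$,
$$d(y)\ge h(x_0)P_y1_Z(x_0)>0 .$$
By the hypothesis and (11), $\beta-\nu-m\le1_Z$ almost everywhere. Hence
$$d'(y)\le\pi P_y(\beta-\nu-m)(x_0)\le\pi d(y)/h(x_0).$$
Gronwall's inequality gives $d=0$, a contradiction. ∎

## APPENDIX D: PROOF OF LEMMA 4

Suppose that the lemma fails. Then $p(S,R,\ell)>e^{-2a\ell}$ along a sequence for which $\ell$ and all the distances $|\omega_j-\omega_k|$ tend to infinity. We pass to subsequences without changing notation. Fix $a<a'<a_-$, and use the coordinate $x=t/\ell$.

*Step 1: Choice of the samples.* Divide $[-R,R]$ into $2^k$ equal intervals $I$. Let $\sigma_{\ell,k}$ equal $\#(\Omega\cap\ell I)/(\ell|I|)$ on each $I$. A Poisson variable of mean $\mu$ takes the value $n$ with probability at most $e^{-\mu D(n/\mu)}$. The total count is $O(\ell)$ outside an event of probability $e^{-2a'\ell}$, and there are polynomially many count vectors with such a total. Thus, for each $k$,
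$$P\Big\{\int D(\sigma_{\ell,k})>2a'\Big\}=o(e^{-2a\ell}).$$

Next, take rational numbers $x_1$ and $r,\gamma,\nu_j'>0$, a rational $\eta\in(0,1)$, and a nonempty $J\subset\{1,\dots,q\}$. Apply Lemma 2 with
$$\ell'=4\gamma r\ell,\qquad W'=\ell[x_1-5r,x_1+5r],\qquad S'=\bigcup_{j\in J}[\omega_j-\nu_j'/2,\omega_j+\nu_j'/2], \tag{12}$$
and $L=a'/(2\gamma r)$. Its exceptional event also has probability $o(e^{-2a\ell})$.

We have listed countably many exceptional events. By a diagonal choice, we can fix for each $\ell$ a realization of $\Omega$ with a hidden function $g$, so that each listed event is avoided for all large $\ell$.

We may assume that $\sigma_{\ell,k}\to\sigma_k$ for every $k$. The $\sigma_k$ form a martingale with $\int D(\sigma_k)\le2a'$. Since $D$ is superlinear, they converge in $L^1$ to some $\sigma$. For every finite union $T$ of intervals in $[-R,R]$, we then have
$$\int_{-R}^RD(\sigma)\le2a',\qquad\ell^{-1}\#(\Omega\cap\ell T)\to\int_T\sigma. \tag{13}$$

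*Step 2: Limiting profiles.* Write $g=\sum_je^{2\pi i\omega_jt}g_j$ with $g_j\in PW([-\beta_j/2,\beta_j/2])$. Put
$$w_{\ell,j}(x)=\ell^{-1}\log^+\big(e^\ell|g_j(\ell x)|\big)\in[0,1],\qquad U_{\ell,j}=P_yw_{\ell,j}+\pi\beta_jy .$$
An entire function $h$ of exponential type $\tau$ that is bounded on $\mathbb R$ satisfies $\log^+|h(x\pm iy)|\le P_y\log^+|h|(x)+\tau y$ for $y>0$ [18]. For $|y|\le Y$, apply this from the real line out to distance $(Y+|y|)/2$, and then back to height $y$. We obtain
$$e^\ell|g_j(\ell(x+iy))|\le\exp\big(\ell U_{\ell,j}(x,Y)\big)\qquad(|y|\le Y). \tag{14}$$
In particular, $w_{\ell,j}\le U_{\ell,j}$, and $U_{\ell,j}$ is nondecreasing in $y$.

Let $w_j$ be a weak-\* limit of $w_{\ell,j}$. Then $U_{\ell,j}\to U_j=P_yw_j+\pi\beta_jy$ locally uniformly for $y>0$. We use the upper semicontinuous representative $w_j(x)=\inf_{y>0}U_j(x,y)$.

To locate the support of $w_j$, put $\Delta=\min(\ell,\min_{j\ne k}|\omega_j-\omega_k|)$, and take $\varphi$ from (7) with $\gamma=\Delta/2$. The filter $\varphi(t)\sin(\pi\Delta t)/(\pi t)$ extracts $g_j$ from $e^{-2\pi i\omega_jt}g$. Its $L^2$ norm is at most $\sqrt\ell$, and its norm on $|t|\ge6\ell/\Delta$ is at most $\sqrt\ell e^{-2\ell}$. Hence $|g_j(t)|\le2\sqrt\ell e^{-\ell}$ for $|t|\ge(R+6/\Delta)\ell$. Thus $w_j$ vanishes outside $[-R,R]$, and $w_j\in\mathcal C(\beta_j)$.

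It follows that $w_0=\max_jw_j$ belongs to $\mathcal C(\beta_1)$. Since $g$ is hidden and has unit norm, some $|g_j|$ is at least of order $\ell^{-1/2}$ somewhere in the window. By (14), $\max w_0\ge1$.

Let $\pi\nu_j+ic_j$, for $0\le j\le q$, be the boundary limits defined before Lemma 3. Fix $x_0\in(-R,R)$ at which they all exist and which is a Lebesgue point of $\sigma$ and of every $w_j$. Almost every point qualifies. In every nontangential cone at $x_0$,
$$U_j(x,y)=w_j(x_0)+c_j(x-x_0)+\pi\nu_jy+o(y). \tag{15}$$
Put $J=\{j\ge1:w_j(x_0)=w_0(x_0)\}$. Since $U_j\le U_0$ and the cones can be arbitrarily wide,
$$c_j=c_0,\qquad\nu_j\le\nu_0\qquad(j\in J). \tag{16}$$

*Step 3: A local Landau inequality.* We claim that if $h=w_0(x_0)>0$, then
$$\sigma(x_0)\le\sum_{j\in J}\nu_j(x_0). \tag{17}$$
Measure $x$ from $x_0$. Choose rationals $\nu_j'>\nu_j$ and $\gamma>0$ with $\pi(\nu_j'-\nu_j)\ge8\gamma$ for $j\in J$. For a small rational $r>0$, define the entire function $\mu$ by
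$$\mu(\ell z)=\exp\big(\ell[1-h-c_0z-\gamma z^2/r]\big).$$
We show that, for $r$ small and then $\ell$ large, all real $x$ and all $|y|\le r$ satisfy
$$|(g_j\mu)(\ell(x+iy))|\le\exp\Big(\ell\Big[\pi\nu_j|y|+2\gamma r-\frac{\gamma x^2}{2r}\Big]\Big)\quad(j\in J), \tag{18}$$
$$|(g_j\mu)(\ell x)|\le\exp\Big(-\ell\Big[6\gamma r+\frac{\gamma x^2}{2r}\Big]\Big)\quad(j\notin J). \tag{19}$$

For (18), use (14) with $Y=|y|+\epsilon(r+|x|)$. By (15) and (16), there is $r_0(\epsilon)>0$ such that, for $|x|\le r_0$, small $r$, and large $\ell$,
$$U_{\ell,j}(x,Y)\le h+c_0x+\pi\nu_j|y|+O(\epsilon)(r+|x|).$$
Choose $\epsilon$, independently of $r$, so that the last term is at most $\gamma r+\gamma x^2/(2r)$. This gives (18) for $|x|\le r_0$.

For $j\notin J$, we have $U_j(0,Y)<h$ for some fixed $Y>0$. After reducing $r_0$, continuity and (14) give (19) for $|x|\le r_0$ and small $r$. For $|x|>r_0$ and small $r$, both estimates follow from $|g_j(\ell(x+iy))|\le e^{\pi\ell|y|}$.

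For $j\in J$, shift the Fourier integral of $g_j\mu$ to $y=\pm r$. By (18),
$$|\widehat{g_j\mu}(\xi)|\le C\sqrt\ell\exp\big(r\ell[\pi\nu_j+2\gamma-2\pi|\xi|]\big).$$
Truncate this spectrum to $|\xi|\le\nu_j'/2$, modulate by $e^{2\pi i\omega_jt}$, and sum over $J$. The result is a function $\tilde g\in PW(S')$. By the last bound and (19), $\tilde g-g\mu=O(e^{-5\gamma r\ell})$ in both $L^2$ and $L^\infty$. The function $\tilde g$ has three further properties.

- For $j\in J$, weak-\* convergence at a Lebesgue point provides $x_\ell\to0$ with $\liminf w_{\ell,j}(x_\ell)\ge h$. So the $j$th component of $\tilde g$ has supremum, and hence $L^2$ norm, at least $e^{-o(\ell)}$. The components are orthogonal for large $\ell$, so $\|\tilde g\|\ge e^{-o(\ell)}$.
- By (18) and (19), its $L^2$ norm on $|x|\ge4r$ is $O(e^{-5\gamma r\ell})$.
- At the samples with $|x|\le6r$, we have $|g\mu|\le e^{-\ell(h-6|c_0|r)}$. Hence $\tilde g=O(e^{-5\gamma r\ell})$ there when $r$ is small.

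Thus $\tilde g/\|\tilde g\|$ is $\ell'$-hidden in the window $W'$ of (12), for any rational $x_1$ within $r$ of $x_0$. By Step 1, (4) holds. There are finitely many unions of cells, so we may fix one along a subsequence. Put $\nu'=\sum_{j\in J}\nu_j'$. By (13), we obtain $T\subset[-6r,6r]$ with
$$|T|\ge\frac{8(1-\eta)\gamma r}{C_0\nu'},\qquad\int_T\sigma\le\nu'|T|+4\eta\gamma r .$$
As $r\to0$, the mean of $\sigma$ over $T$ tends to $\sigma(x_0)$, because $x_0$ is a Lebesgue point. Letting $\eta\to0$ and then $\nu_j'\to\nu_j$ proves (17).

*Step 4: Conclusion.* The function $\sum_{j\ge1}w_j\in\mathcal C(\beta)$ has maximum at least $1$ and local bandwidth $\sum_{j\ge1}\nu_j$. By (13), (17), and Lemma 3, $\alpha(\beta)\le a'$.

The function $qw_0\in\mathcal C(q\beta_1)$ has maximum at least $q$ and local bandwidth $q\nu_0$. If $q\beta_1<1$, then (16), (17), and Lemma 3 give $q\alpha(q\beta_1)\le a'$. Hence $a_-\le a'$, a contradiction. ∎

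## APPENDIX E: PROOF OF THEOREM 1 AND OF THEOREM 2, PART 1

Let $S$ be a union of at most $q$ intervals with $|S|\le\beta$. Chernoff's inequality gives
$$P\{\#(\Omega\cap T)\le\beta|T|+\eta\ell\}\le\beta^{-\eta\ell}e^{-D(\beta)|T|}.$$
Apply Lemma 2 with $L>2a$ and small $\eta$. Sum this bound over the at most $2^B$ unions of cells with $C_0\beta|T|\ge2(1-\eta)\ell$. Uniformly in $S$, we obtain
$$p(S,R,\ell)\le e^{-2a\ell}\qquad\text{for }a<\frac{D(\beta)}{C_0\beta}\text{ and large }\ell. \tag{20}$$

Now fix a small $\gamma>0$ and put $M'=(1-\gamma)M$. Extend the instants to an infinite independent sequence, and keep the first $n$, where $n$ is an independent Poisson variable of mean $M'$. After rescaling time, they form the Poisson model of period $M'$, with Gram matrix $G'$. Outside an event of probability $e^{-cM}$, we have $n\le M$, and hence $G\succeq(1-\gamma)G'$.

The set $\Lambda/M'+[-\gamma/2,\gamma/2]$ is covered by at most $q$ intervals of lengths $K_j/M'+\gamma$. The exponents $D(\beta)/(C_0\beta)$ and $a_-$ are continuous in the widths. For small $\gamma$, we can therefore apply (20) in the case of Theorem 1, and Lemma 4 in the case of Theorem 2, with slightly enlarged widths.

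Lemma 1 then gives (5) for $e^{-c'M}\le\varepsilon\le\varepsilon_0$, with some $c',\varepsilon_0>0$. The remaining values of $\varepsilon$ follow from monotonicity and $N\le K$. ∎

## APPENDIX F: PROOF OF THEOREM 2, PART 2

Deleting blocks cannot increase $N(\varepsilon)$. It therefore suffices to treat $a>q\alpha(\beta)$. The coupling of Appendix E, now with $M'=(1+\gamma)M$, gives $G\preceq(1+\gamma)G'$ with probability tending to one. By continuity of $\alpha$, we may work in the Poisson model and slightly reduce the widths. Then block $j$ contains all the integers within $\beta_jM/2$ of some integer $k_j$. Put $e_j(t)=e^{2\pi ik_jt/M}$ and $\alpha=\alpha(\beta)$.

*Step 1: A thinly sampled window.* Let $L$ be large, with $L\le M/6$. The function
$$u(z)=\frac z{L+\sqrt{L^2-z^2}}$$
maps the plane slit along $\{t\in\mathbb R:|t|\ge L\}$ onto the unit disc, with inverse $z=2Lu/(1+u^2)$. Let $t_1,\dots,t_n$ be the samples in $(-L,L)$. Put $u_m=u(t_m)$ and
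$$Y=\pi\beta L+\sum_m\log|u_m| .$$

Let $P'$ be the Poisson law on this window with intensity $|u(t)|^{2\alpha}$. Integration by parts and (3) give $\int_{-L}^L(1-|u|^{2\alpha})\,dt=2\pi\alpha\beta L$. Hence $dP/dP'=e^{-2\alpha Y}$. Under $P'$, the variable $Y$ has variance $O(L)$ and mean $\kappa L$, where
$$\kappa=\frac1{2\alpha L}\int_{-L}^LD(|u|^{2\alpha})\,dt>0$$
does not depend on $L$. For fixed small $\eta>0$ and large $L$, the event $\mathcal E=\{|Y-\kappa L|\le\eta L,\ n\le3L\}$ therefore satisfies
$$P(\mathcal E)\ge\tfrac12e^{-2\alpha(\kappa+\eta)L}. \tag{21}$$

*Step 2: A vector function annihilated by the samples.* Assume $\mathcal E$. Define the $q\times q$ matrices
$$A(z)=\operatorname{diag}\big(e^{\pi\beta_j\sqrt{L^2-z^2}}\big),\qquad B_m(u)=I-\Pi_m+\frac{u-u_m}{1-u_mu}\Pi_m .$$
Choose the rank-one orthogonal projections $\Pi_m$ successively so that
$$(e_1(t_m),\dots,e_q(t_m))\,A(t_m)B_1(u_m)\cdots B_{m-1}(u_m)(I-\Pi_m)=0 .$$
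The product $B=B_1\cdots B_n$ is contractive in the disc and unitary on its boundary, and $|\det A(0)B(0)|=e^Y$. Hence there is a unit vector $\mathbf c$ for which
$$\Phi(z)=(1-u(z)^4)^3A(z)B(u(z))\mathbf c$$
satisfies $\|\Phi(0)\|\ge e^{Y/q}$. By construction, $\sum_je_j(t_m)\Phi_j(t_m)=0$ for all $m$.

On the slits, $u=e^{i\theta}$, $t=L/\cos\theta$, and $\sqrt{L^2-t^2}=\pm iL\tan\theta$. Also, $|1-u^4|=4|\sin\theta\cos\theta|$ and $\|dB/d\theta\|\le n/\sin^2\theta$. It follows that the upper and lower boundary values $\Phi^\pm$ vanish at $t=L$ and $t=-L$, and that
$$\|\Phi^\pm(t)\|+\|(\Phi^\pm)'(t)\|\le C(L/|t|)^3\qquad(|t|>L). \tag{22}$$
Off the slits, $\operatorname{Re}\sqrt{L^2-z^2}\le L+|\operatorname{Im}z|$ and $|1-u^4|\le4L/|z|$. By the Paley–Wiener theorem, $\Phi_j^+$ has spectrum in $[-\beta_j/2,\infty)$ and $\Phi_j^-$ has spectrum in $(-\infty,\beta_j/2]$.

*Step 3: A signal with frequencies in $\Lambda$.* Let $g_j$ be the $M$-periodization of $\Phi_j1_{(-L,L)}$, and let $f_j$ be its Fourier sum over $|k|\le\beta_jM/2$. By the spectral inclusions, each omitted coefficient is the negative of the corresponding coefficient of the periodization of $\Phi_j^+1_{|t|\ge L}$ or $\Phi_j^-1_{|t|\ge L}$. Thus (22) gives
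$$\int_0^M\big(|f_j-g_j|^2+|f_j'-g_j'|^2\big)\le CL. \tag{23}$$

The function $f=\sum_je_jf_j$ has frequencies in $\Lambda$. By orthogonality and (23),
$$\|f\|^2=\sum_j\|f_j\|^2\ge\sum_j|f_j(0)|^2\ge\tfrac14e^{2(\kappa-\eta)L/q}.$$
The function $\sum_je_jg_j$ vanishes outside the window and at every sample. Hence the energy of $f$ outside the window is $O(L)$.

Partition the period into intervals of lengths between $1/2$ and $1$. By (23), the suprema of $|f-\sum_je_jg_j|^2$ over these intervals sum to $O(L)$. Conditionally on the samples inside the window, $\sum_{t\in\Omega}|f(t)|^2$ therefore has mean $O(L^2)$. It is at most $L^3$ with conditional probability $1-O(1/L)$. Call the window *successful* if both this bound and $\mathcal E$ hold.

*Step 4: Counting.* Choose $L$ so that $\varepsilon=e^{-2(\kappa-2\eta)L/q}$. Then $L\to\infty$ and $L=O(\log M)$. Let $\Pi$ be the projection onto the signals spanned by the eigenvectors of $G$ with eigenvalues at most $\varepsilon$. For a successful window $W$,
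$$\|f-\Pi f\|^2\le L^3/\varepsilon=o(\|f\|^2).$$
Since $f$ is concentrated on $W$, this gives $\operatorname{tr}(\Pi1_W\Pi)\ge1/2$. Summing over $\lfloor M/(2L)\rfloor$ disjoint windows shows that $N(\varepsilon)$ is at least half the number of successes.

Fix $q\alpha<a'<a$, and take $\eta$ small. By (21), the number of windows in which $\mathcal E$ holds is binomial with mean $\bar n\ge M\varepsilon^{a'}/(3L)$. The expected number of unsuccessful windows among them is $O(\bar n/L)$. By the inequalities of Chebyshev and Markov,
$$P\{N(\varepsilon)\ge\bar n/8\}\ge1-O(1/\bar n+1/L).$$
Finally, $\bar n/(M\varepsilon^a)\to\infty$ and $M\varepsilon^a\ge1$. ∎
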